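\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bn}{\mathbf{n}}

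\title{Entropic Optimal Transport in Very Sparse Random Graphs:\\ Sharp Thresholds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent space random graph with $N$ nodes and degrees of order $d\gtrsim\log N$, the entropic Optimal Transport (OT) distance between two groups of nodes is known to be estimable with error $d^{-1/2}$ when the regularization $\epsilon$ equals the bandwidth $\sigma$ of the kernel. We show that the minimax error is in fact $(Nd)^{-1/2}$, the parametric rate in the number of \emph{edges}, once $d$ exceeds a constant times $\log N$. We also find the exact sparsity threshold: consistent estimation is possible if and only if $d\geq N^{-o(1)}$, which includes graphs where almost every node is isolated. Both upper bounds hold for arbitrary bounded costs and are attained in near-linear time, by solving Sinkhorn's equations over triangular matrices. Finally, we prove that no other regularization behaves in this way. For the Gaussian kernel in fixed dimension, every $\epsilon\neq\sigma$ requires $d\to\infty$, and above logarithmic degree the minimax error is $(Nd)^{-1/2}+\abs{\epsilon-\sigma}/d$ for $\epsilon>0$ and $d^{-1/2}$ for $\epsilon=0$.
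\end{abstract}

\section{Introduction}

Many networks are modeled by giving each node a hidden position and joining nearby nodes with higher probability \cite{Hoff}. Two groups of nodes are then two hidden point clouds. Keriven \cite{Keriven} proposed to compare them by the \textbf{entropic Optimal Transport} (OT) distance \cite{Cuturi,Peyre} between these clouds, and showed that it can be estimated from the edges alone.

Suppose that nodes $i$ and $j$ are joined with probability $\rho e^{-C_{ij}/\sigma}$, where $C_{ij}$ is the transport cost between their positions, so that degrees are of order $d=\rho N$. For $d\gtrsim\log N$, the error bounds of \cite{Keriven} are $d^{-1/4}$ for a general regularization $\epsilon>0$ and a positive semidefinite kernel, and $d^{-1/2}$ for $\epsilon=\sigma$. Having to impose $\epsilon=\sigma$ is presented there as a drawback of the faster method. Both bounds come from estimating the kernel matrix, and at logarithmic degree both decay only like a power of $\log N$.

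This leaves three basic questions. How sparse can the graph be? What is the best possible error? Is $\epsilon=\sigma$ special for the problem, or only for one estimator?

\paragraph{Outline.} We answer all three. For the Gaussian kernel in a fixed dimension $D\geq2$ the answers are as follows, with upper and lower bounds that match up to constants.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & consistent estimation iff & minimax error for $d\geq c_0\log N$\\ \hline
$\epsilon=\sigma$ & $d\geq N^{-o(1)}$ & $(Nd)^{-1/2}$\\
$\epsilon>0$, $\epsilon\neq\sigma$ & $d\to\infty$ & $(Nd)^{-1/2}+\abs{\epsilon-\sigma}/d$\\
$\epsilon=0$ & $d\to\infty$ & $d^{-1/2}$
\end{tabular}
\end{center}
The first line is our main result. It holds for \emph{every} bounded cost matrix, with no assumption of geometry, smoothness or low rank. At logarithmic degree it replaces the error $(\log N)^{-1/2}$ by $(N\log N)^{-1/2}$. It also shows that the distance can be estimated when the graph is a union of small trees and isolated nodes, although no coupling of two disjoint groups is then supported on the edges.

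After the background in Sec.~\ref{sec:background}, we construct and analyze the estimator in Sec.~\ref{sec:lift}. Sec.~\ref{sec:matched} gives the rates and the threshold for $\epsilon=\sigma$, and shows that logarithmic degrees are necessary for a polynomial rate over general costs. Sec.~\ref{sec:other} treats $\epsilon\neq\sigma$.

\paragraph{Related work.} Sinkhorn scaling of a random matrix has been compared with that of its mean in \cite{Keriven,Landa,Li,Duan}. For a kernel sparsified to about $d$ entries per row, the bound of Li et al.\ \cite{Li} on the value is at best of order $d^{-1/2}$. Duan, Lyu and Powell \cite{Duan} prove concentration of the potentials and of the plan. These works scale the noisy matrix itself, and need its row sums to concentrate. Methods that recover latent distances \cite{Araya,Huang} also use growing degrees, and the bounded-degree method of \cite{Abbe} recovers the part of the kernel above the Kesten--Stigum threshold. The parametric rates of \cite{Mena,Rigollet} concern a different problem, with a known cost and sampled marginals.

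Our proofs borrow several ideas. Polynomial approximation of a functional, with lower bounds by moment matching, comes from \cite{Lepski,Jiao,Wu}. Interpolating from the all-ones matrix and mapping a disc into a thin strip is Barvinok's method for permanents \cite{Barvinok}. Invertibility of the linearized Sinkhorn equations is used in \cite{Carlier}. Kong and Valiant \cite{Kong} compute unbiased estimates of spectral moments with triangular matrices, and random coloring for subgraph problems goes back to \cite{Alon}. The link between iterated degrees and tree densities \cite{Grebik} explains why $\epsilon=\sigma$ is special. For $\epsilon\neq\sigma$ we use a second moment computation as in \cite{Mossel} and a cut norm bound as in \cite{Guedon}. The new ingredient is a noncommutative version of Sinkhorn's equations that remains stable uniformly in the size of the matrices.

\paragraph{Notations.} The norms $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_\infty$ are the Euclidean or operator norm, the Frobenius norm and the largest absolute entry. Given weights $\alpha,\beta$, we write $\Av_i=\sum_i\alpha_i$, $\Av_j=\sum_j\beta_j$ and $\Av_{ij}=\Av_i\Av_j$, with $i$ and $j$ ranging over the supports of $\alpha$ and $\beta$. The letters $c,M$ are positive constants that may change from line to line. Unless stated otherwise, all constants, including those in $\lesssim$ and $\asymp$, depend only on the parameters $B,\sigma,\kappa$ below. We write $d\geq N^{-o(1)}$ if, for every $\gamma>0$, $d\geq N^{-\gamma}$ for all large $N$.

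\section{Background}\label{sec:background}

Fix $B,\sigma>0$ and $\kappa\geq2$. Let $\Cc$ be the set of symmetric $N\times N$ matrices with zero diagonal and entries in $[0,B]$. For $C\in\Cc$, the kernel matrix $K_{ij}=e^{-C_{ij}/\sigma}$ has entries in $[\delta,1]$, where $\delta=e^{-B/\sigma}$. We observe a graph whose adjacency matrix has independent entries
\[
A_{ij}\sim\mathrm{Bernoulli}(\rho K_{ij}),\qquad i<j,
\]
and we set $d=\rho N$. As in \cite[Sec.~5.2]{Keriven}, $\rho$, $\sigma$ and $B$ are known. The \textbf{Gaussian kernel} in dimension $D$ corresponds to the subset $\Cc_D\subset\Cc$ of matrices $C_{ij}=\norm{z_i-z_j}^2$ with $z_i\in\RR^D$. Thus $\Cc_N$ places no restriction on the dimension.

The two groups are given by probability vectors $\alpha,\beta$ on the nodes, with $\norm{\alpha}_\infty,\norm{\beta}_\infty\leq\kappa/N$. Their supports may overlap. They are arbitrary but fixed before the edges are drawn, whereas the bounds of \cite{Keriven} hold simultaneously over all such weights. For $\epsilon\geq0$, the target is
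\[
\Ww^C_\epsilon(\alpha,\beta)=\min_{P\in\Pi(\alpha,\beta)}\ \ps{P}{C}+\epsilon\,\mathrm{KL}(P\,|\,\alpha\otimes\beta)\ \in[0,B],
\]
where $\Pi(\alpha,\beta)$ is the set of couplings. We often write $\Ww_\epsilon^C$. The \textbf{minimax risk} over a class $\Cc'\subset\Cc$ is
\[
\Rr_\epsilon(\Cc')=\sup_{\alpha,\beta}\ \inf_{T}\ \sup_{C\in\Cc'}\ \EE\abs{T-\Ww_\epsilon^C(\alpha,\beta)},
\]
where $T$ ranges over randomized functions of the whole graph. To simplify the lower bounds, we assume that $\rho\leq1/2$ and that $4$ divides $N$.

For any positive matrix $K$, there are unique positive vectors $u=u(K)$ and $v=v(K)$ such that $p_{ij}=p_{ij}(K)=u_iK_{ij}v_j$ satisfies Sinkhorn's equations \cite{Peyre}:
\begin{equation}\label{eq:sinkhorn}
\Av_jp_{ij}=1,\qquad\Av_ip_{ij}=1,\qquad\Av_jv_j=1.
\end{equation}
If $K_{ij}=e^{-C_{ij}/\epsilon}$, then $\Ww^C_\epsilon=\epsilon(\Av_i\log u_i+\Av_j\log v_j)$. The optimal plan is $P^C_{ij}=\alpha_i\beta_jp_{ij}$, and it is the gradient of $C\mapsto\Ww_\epsilon^C$.

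\section{Lifting of Regularized OT}\label{sec:lift}

In this section $\epsilon=\sigma$. Substituting $A/\rho$ for $K$ in \eqref{eq:sinkhorn} multiplies each edge with itself, which creates a bias, and the equations have no solution once a node is isolated. We instead expand $\Ww_\sigma^C$ in a series of polynomials in $K$, and evaluate its terms without using any edge twice in a product.

The expansion rests on the following lemma, proved in App.~\ref{app:holo}. An integral operator here acts on pairs of vectors $(a,b)$, seen as functions on the disjoint union of the two supports with the measure $\alpha\oplus\beta$.

\begin{lemma}\label{lem:holo}
There are $\eta,M>0$, depending only on $\delta$, with the following property. Let $\Omega$ be the set of complex matrices at $\norm{\cdot}_\infty$-distance less than $\eta$ from a matrix with entries in $[\delta,1]$. Then $u,v$ extend to holomorphic solutions of \eqref{eq:sinkhorn} on $\Omega$, with $1/M\leq\abs{u_i},\abs{v_j}\leq M$. Moreover, for all $K,K'\in\Omega$, the linear map
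\[
J(K,K'):(a,b)\mapsto\Big(a_i+\Av_jp_{ij}(K)b_j,\ \ \Av_ia_ip_{ij}(K')+b_j+\Av_{j'}v_{j'}(K)b_{j'}\Big)
\]
has inverse $\Id+G(K,K')$, where $G$ is an integral operator whose kernel is holomorphic in $(K,K')$ and bounded by $M$.
\end{lemma}

Allowing $K\neq K'$ is what will let us work with matrices that do not commute. Set $\lambda=1-e^{-3/\eta}$, $r_0=(1+\lambda)/(2\lambda)>1$, and
\[
\psi(w)=\frac{\log(1-\lambda w)}{\log(1-\lambda)},\qquad K_{ij}(w)=1+\psi(w)(K_{ij}-1).
\]
The function $\psi$ has nonnegative Taylor coefficients, with $\psi(0)=0$ and $\psi(1)=1$. For $\abs{w}\leq r_0$, the number $1-\lambda w$ has positive real part and modulus in $[(1-\lambda)/2,2]$. Hence $\psi(w)$ is within $2\eta/3$ of $[0,1]$, and $K(w)\in\Omega$. We write $u_i(w),v_j(w),p_{ij}(w)$ for the corresponding solution. By Cauchy's estimates, the Taylor coefficients of order $t$ of these functions are $O(r_0^{-t})$.

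\begin{proposition}\label{prop:series}
Write $\Av_iu_i(w)=1+\sum_{t\geq1}\bar u_tw^t$ and $\omega_t=\int_0^1w^t\,\psi'(w)/\psi(w)\,dw$. Then $0\leq\omega_t\lesssim1$ and
\[
\Ww_\sigma^C=\sigma\sum_{t\geq1}\omega_t\bar u_t.
\]
\end{proposition}

\begin{proof}
For $\theta\in[0,1]$, let $u,v$ solve \eqref{eq:sinkhorn} for the matrix $1+\theta(K-1)$, and let $h(\theta)=\Av_i\log u_i+\Av_j\log v_j$. Then $h(0)=0$ and $\sigma h(1)=\Ww_\sigma^C$. Differentiating $\Av_{ij}p_{ij}=1$ and using \eqref{eq:sinkhorn} gives
\[
h'(\theta)=-\Av_{ij}u_i(K_{ij}-1)v_j=(\Av_iu_i-1)/\theta.
\]
Integrate and substitute $\theta=\psi(w)$. Finally, $0\leq\omega_t\leq\omega_1<\infty$.
\end{proof}

\paragraph{The estimator.} Fix an integer $L\geq1$. Add independent artificial loops $A_{ii}\sim\mathrm{Bernoulli}(\rho)$, which agrees with $K_{ii}=1$. Give every unordered pair $\{i,j\}$ an independent uniform \emph{color} in $\{0,\ldots,L-1\}$ and an independent uniform sign. For an ordered pair $(i,j)$, let $X^s_{ij}=2LA_{ij}/\rho$ if the color is $s$ and the sign is $+$ (when $i\leq j$) or $-$ (when $i>j$). Otherwise let $X_{ij}^s=0$. Then $\EE X^s_{ij}=K_{ij}$, and at most one of the variables attached to an unordered pair is nonzero.

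We use $(L+1)\times(L+1)$ matrices $Y$, with entries $Y[s,t]$ for $0\leq s,t\leq L$. Let $S$ be the shift matrix, whose nonzero entries are $S[s,s+1]=1$, and let $Z=\psi(S)$, which is strictly upper triangular. Define
\[
\bX_{ij}=\diag(X^0_{ij},\ldots,X^{L-1}_{ij},0),\qquad\bK_{ij}=I+(\bX_{ij}-I)Z.
\]
The \textbf{lifted Sinkhorn equations} ask for upper triangular matrices $U_i,V_j$ with unit diagonal such that
\begin{equation}\label{eq:lifted}
\Av_jU_i\bK_{ij}V_j=I,\qquad\Av_iU_i\bK_{ij}V_j=I,\qquad\Av_jV_j=I.
\end{equation}

\begin{proposition}\label{prop:solve}
For any values of the $X^s_{ij}$, the system \eqref{eq:lifted} has a unique solution, which is polynomial in these values. On a graph with $\abs{E}$ edges it can be computed in $O(L^4N+L^2\abs{E})$ arithmetic operations.
\end{proposition}

\begin{proof}
For $s<t$, write $(U_i\bK_{ij}V_j)[s,t]=U_i[s,t]+V_j[s,t]+y_{ij}$. The term $y_{ij}$ involves only entries of $U_i,V_j$ closer to the diagonal. The $[s,t]$ entry of \eqref{eq:lifted} is equivalent to
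\[
U_i[s,t]=-\Av_jy_{ij},\qquad V_j[s,t]=\Av_{ij'}y_{ij'}-\Av_iy_{ij}.
\]
This determines the $L$ superdiagonals in turn. Each one needs one evaluation of the left sides of \eqref{eq:lifted}. That costs $O(L^3N+L\abs{E})$, since $\bX_{ij}$ vanishes off the edges and loops and has at most one nonzero entry.
\end{proof}

For $r=0,\ldots,L-1$, let $\bK^{(r)},U^{(r)},V^{(r)}$ be obtained by replacing each $X^s$ with $X^{s+r\bmod L}$. Our estimators of the distance and of the plan are
\begin{equation}\label{eq:estimator}
\hat\Ww_L=\frac\sigma L\sum_{r}\sum_{t=1}^L\omega_t\Av_iU_i^{(r)}[0,t],\qquad
(\hat P_L)_{ij}=\frac{\alpha_i\beta_j}{L}\sum_r\sum_{t=0}^L\big(U^{(r)}_i\bK^{(r)}_{ij}V^{(r)}_j\big)[0,t].
\end{equation}
Given the fixed numbers $\omega_t$, they cost $O(L^5N+L^3\abs{E})$ operations, with $\hat P_L$ kept in this factored form. The matrix $\hat P_L$ has marginals exactly $\alpha$ and $\beta$, but may have negative entries.

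\begin{theorem}\label{thm:lift}
There are constants $c_1,c_2>0$ such that, for all $N,\rho,L$, all $C\in\Cc$ and every fixed matrix $H$ with $\norm{H}_\infty\leq1$,
\begin{equation}\label{eq:main}
\Big(\EE\abs{\hat\Ww_L-\Ww_\sigma^C}^2+\EE\abs{\ps{\hat P_L-P^C}{H}}^2\Big)^{1/2}
\lesssim e^{-c_1L}+\frac1{\sqrt{Nd}}\sum_{k=0}^{L-1}\Big(\frac{c_2L}{d}\Big)^{k/2}.
\end{equation}
\end{theorem}

\begin{proof}
We expand the solution of \eqref{eq:lifted} in the centered variables $\xi^s_{ij}=X^s_{ij}-K_{ij}$, treated for now as indeterminates.

\emph{Forest sums.} Consider a finite forest whose vertices are \emph{rows} or \emph{columns}. Each edge $e=xy$ joins a row $x$ to a column $y$ and has a color $s(e)$, and the colors are pairwise distinct. Let $\phi$ label the vertices independently, with law $\alpha$ for rows and $\beta$ for columns. A \emph{forest sum} is a polynomial
\[
T=\EE_\phi\Big[h(\phi)\prod_{e=xy}\xi^{s(e)}_{\phi(x)\phi(y)}\Big],
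\]
where $h$ is deterministic, $\abs{h}\leq1$, and $\EE_\phi$ averages over the labels only. Let $T^{(r)}$ be the same sum with all colors shifted by $r$ modulo $L$. The next lemma, proved in App.~\ref{app:forest}, is the only probabilistic step.

\begin{lemma}\label{lem:forest}
If $T$ is a forest sum with $k$ edges, $1\leq k\leq L$, then
\[
\EE\Big|\frac1L\sum_{r}T^{(r)}\Big|^2\leq\frac{M^k}{Nd}\Big[(L/d)^{k-1}+(L/d)^{(k-2)_+}\Big].
\]
\end{lemma}

It remains to show that the part of degree $k$ of each estimator is a combination of forest sums with total weight at most $M^k$, where $M$ does not depend on $L$.

\emph{A norm.} An array indexed by $i$, by $j$ or by $(i,j)$ is called a forest sum if it is given by the same formula, with one designated row pinned to the label $i$, one designated column pinned to $j$, or both. Let $Y$ be an array of upper triangular matrices whose entries are homogeneous of degree $k$ in $\xi$. Let $\nu_{st}$ be the infimum of $\sum_m\abs{\lambda_m}$ over all representations $Y[s,t]=\sum_m\lambda_mT_m$ by forest sums with $k$ edges and \emph{colors in $\{s,\ldots,t-1\}$}. Set $\tn{Y}=\max_s\sum_{t\geq s}\nu_{st}\in[0,\infty]$. We use three rules.
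\begin{enumerate}
\item[(a)] $\tn{(Y_iY'_{ij}Y''_j)_{ij}}\leq\tn{Y}\,\tn{Y'}\,\tn{Y''}$. Indeed, gluing two forests at one vertex gives a forest, and the three factors of $Y_i[s,s']\,Y'_{ij}[s',t']\,Y''_j[t',t]$ use disjoint intervals of colors.
\item[(b)] The norm does not increase when we multiply by $S$ on either side, multiply by $H_{ij}$, or average over an index. An integral operator with kernel $g$ increases it by a factor at most $2\norm{g}_\infty$: it unpins a vertex, adds an isolated pinned vertex, and its kernel is absorbed into $h$.
\item[(c)] If deterministic functions $f_{ij}$ are holomorphic and uniformly bounded by a constant on $\abs{w}\leq r_0$, then $\tn{(f_{ij}(S))_{ij}}\lesssim1$ by Cauchy's estimates. The same holds with a single index.
\end{enumerate}

\emph{Linearization.} Let $\Xi_{ij}=\diag(\xi_{ij}^0,\ldots,\xi_{ij}^{L-1},0)$. The last row of $Z$ vanishes, so $\bK_{ij}=K_{ij}(S)+\Xi_{ij}Z$. At $\xi=0$, the solution of \eqref{eq:lifted} is therefore $\bu_i=u_i(S)$, $\bv_j=v_j(S)$. Write
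\[
U_i=(I+a_i)\bu_i,\qquad V_j=\bv_j(I+b_j),\qquad\bp_{ij}=p_{ij}(S),\qquad\bn_{ij}=\bu_i\Xi_{ij}Z\bv_j.
\]
The entries of $a,b$ are polynomials in $\xi$ with no constant term. Since $(\Xi_{ij}Z)[s,t]=\xi^s_{ij}Z[s,t]$, and $Z$ is nonnegative with row sums at most $1$, rules (a) and (c) give $\tn{\bp},\tn{\bn}\lesssim1$. Now
\begin{equation}\label{eq:expand}
\begin{aligned}
U_i\bK_{ij}V_j&=\bp_{ij}+a_i\bp_{ij}+\bp_{ij}b_j+Q_{ij},\\
Q_{ij}&=a_i\bp_{ij}b_j+(I+a_i)\bn_{ij}(I+b_j),
\end{aligned}
\end{equation}
and the last equation of \eqref{eq:lifted} reads $\Av_j\bv_jb_j=0$. Hence
\begin{equation}\label{eq:linear}
\Big(a_i+\Av_j\bp_{ij}b_j,\ \ \Av_ia_i\bp_{ij}+b_j+\Av_{j'}\bv_{j'}b_{j'}\Big)=-\big(\Av_jQ_{ij},\ \Av_iQ_{ij}\big).
\end{equation}
The operator on the left is the power series $J(K(w),K(w'))$, with $w$ replaced by left multiplication by $S$ and $w'$ by right multiplication by $S$. These two operations are nilpotent, and they commute with each other and with operators acting on the indices $i,j$. The substitution therefore preserves products of power series. By Lemma~\ref{lem:holo}, the inverse operator is
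\[
Y\mapsto Y+\sum_{l,l'\geq0}G_{ll'}\big(S^lYS^{l'}\big),
\]
where the $G_{ll'}$ are the Taylor coefficients of $G(K(w),K(w'))$. Their kernels are bounded by $Mr_0^{-l-l'}$. By rule (b), the inverse increases $\tn{\cdot}$ by at most a constant factor, uniformly in $L$.

\emph{Growth of the coefficients.} For $k\geq1$, let $\gamma_k$ be the larger of the norms of the degree $k$ parts of $a$ and $b$, and set $\gamma_0=1$. Taking degree $k$ parts in \eqref{eq:linear} gives
\[
\gamma_k\leq M\Big(\sum_{l=1}^{k-1}\gamma_l\gamma_{k-l}+\sum_{l=0}^{k-1}\gamma_l\gamma_{k-1-l}\Big).
\]
By induction, $\gamma_k$ is at most the coefficient of $y^k$ in the solution of $g=M(g^2+y(1+g)^2)$ with $g(0)=0$. This solution is analytic near $0$ by the implicit function theorem. Thus $\gamma_k\leq M^k$ for a larger constant $M$. By \eqref{eq:expand} and rule (a), the degree $k$ parts of $U_i$ and $U_i\bK_{ij}V_j$ obey a bound of the same form. They vanish for $k>L$, since there are only $L$ colors.

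\emph{Conclusion.} The constant term of $\hat\Ww_L$ is $\sigma\sum_{t=1}^L\omega_t\bar u_t=\Ww_\sigma^C+O(r_0^{-L})$, by Prop.~\ref{prop:series}. The constant term of $\ps{\hat P_L}{H}$ is the Taylor polynomial of order $L$ of $\Av_{ij}H_{ij}p_{ij}(w)$ evaluated at $w=1$, which is $\ps{P^C}{H}+O(r_0^{-L})$. In both cases, the part of degree $k\geq1$ is a combination of shift averages of forest sums with total weight at most $M^k$. Lemma~\ref{lem:forest} and the triangle inequality in $L^2$ give \eqref{eq:main}.
\end{proof}

\section{Matched regularization}\label{sec:matched}

We now choose $L$ and show that the resulting rates cannot be improved. The relevant scale is
\[
\Lambda=\frac{\log N}{\log\big(e+(\log N)/d\big)}.
\]

\begin{theorem}\label{thm:rates}
There are constants $c_0\geq1$ and $c,M>0$ such that the following holds.
\begin{enumerate}
\item[(i)] If $d\geq c_0\log N$, then $\Rr_\sigma(\Cc_1)\asymp\Rr_\sigma(\Cc)\asymp(Nd)^{-1/2}$.
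\item[(ii)] For every $d$, we have $e^{-M\Lambda}\lesssim\Rr_\sigma(\Cc_N)\leq\Rr_\sigma(\Cc)\lesssim e^{-c\Lambda}$.
\end{enumerate}
The upper bounds are attained with $O(N\log^5N+\abs{E}\log^3N)$ arithmetic operations.
\end{theorem}

By (i), the OT distance is estimated at the same rate as the average of the kernel, although the model has about $N^2/2$ free parameters. By (ii), the risk over $\Cc$ is $N^{-o(1)}$ whenever $d=o(\log N)$, so the condition in (i) has the right order for this class. At constant degree, the risk is $\exp(-\Theta(\log N/\log\log N))$.

The upper bounds also hold for $\ps{P^C}{H}$, for example for the mass sent from one fixed set of nodes to another. Since $\alpha=\beta$ is allowed, they hold for the Sinkhorn divergence $\Ww^C_\sigma(\alpha,\beta)-\frac12\Ww^C_\sigma(\alpha,\alpha)-\frac12\Ww^C_\sigma(\beta,\beta)$ of \cite{Feydy} as well.

\begin{proof}[Proof of the upper bounds]
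For (i), take $L=\lceil(\log N)/c_1\rceil$ in \eqref{eq:main}. The first term is at most $1/N\leq(Nd)^{-1/2}$. If $c_0$ is large, then $c_2L/d\leq1/2$ and the sum is bounded.

For (ii), take $L=\lfloor c'\Lambda\rfloor$ with $c'=\min(1/16,1/c_2)$. If $L=0$, then $\Lambda$ is bounded and the estimator $0$ suffices. Otherwise $\Lambda\geq16$, which forces $d\geq N^{-1/16}$. Since $c_2L\leq\log N$, the sum in \eqref{eq:main} is at most $(e+(\log N)/d)^{2L}\leq N^{1/8}$. The second term of \eqref{eq:main} is thus at most $N^{-1/8}\leq e^{-\Lambda/8}$, and the first is $O(e^{-c_1c'\Lambda})$.
\end{proof}

The lower bounds are proved in App.~\ref{app:rates}. The one in (ii) uses a high-dimensional latent space. The threshold for consistency, however, is already the same on the line.

\begin{theorem}\label{thm:threshold}
Let $\Cc'$ be $\Cc$, or $\Cc_D$ for any $D\geq1$. As $N\to\infty$, we have $\Rr_\sigma(\Cc')\to0$ if and only if $d\geq N^{-o(1)}$.
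\end{theorem}

If $d\geq N^{-o(1)}$, then $\Lambda\to\infty$ and Thm.~\ref{thm:rates} applies. The converse is proved in App.~\ref{app:threshold}. Its idea is that a graph with $d\leq N^{-\gamma}$ contains only trees of bounded size, and finitely many tree densities do not determine the distance.

\section{Other regularizations}\label{sec:other}

The estimator \eqref{eq:estimator} counts weighted forests, which remain plentiful in very sparse graphs. This works because \eqref{eq:sinkhorn} involves only averages against the connectivity kernel. When $\epsilon\neq\sigma$, the equations involve the entrywise power $K_{ij}^{\sigma/\epsilon}$ instead. The next theorem shows that no estimator avoids the resulting loss.

\begin{theorem}\label{thm:other}
Fix $D\geq2$, and let constants depend on $D$.
\begin{enumerate}
\item[(i)] For fixed $\epsilon\in[0,\infty)$ with $\epsilon\neq\sigma$, we have $\Rr_\epsilon(\Cc_D)\to0$ if and only if $d\to\infty$.
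\item[(ii)] Let $0<\epsilon_0\leq\sigma\leq\epsilon_1$. If $d\geq c_0\log N$, then
\[
\Rr_0(\Cc_D)\asymp\frac1{\sqrt d},\qquad\Rr_\epsilon(\Cc_D)\asymp\frac1{\sqrt{Nd}}+\frac{\abs{\epsilon-\sigma}}{d}\quad\text{for all }\epsilon\in[\epsilon_0,\epsilon_1],
\]
with constants that may depend on $\epsilon_0,\epsilon_1$ but not on $\epsilon$.
\end{enumerate}
\end{theorem}

In this range, the parametric rate holds exactly when $\abs{\epsilon-\sigma}\lesssim\sqrt\rho$.

We describe the estimators here and give the proof in App.~\ref{app:other}. Let $\hat K$ equal $A/\rho$ off the diagonal and $1$ on it, and choose
\begin{equation}\label{eq:pilot}
\hat C\in\operatorname*{argmin}_{C'\in\Cc_D}\ \sum_{i,j=1}^N\Big(\hat K_{ij}C'_{ij}/\sigma+e^{-C'_{ij}/\sigma}\Big).
\end{equation}
The value $\Ww_\epsilon^{\hat C}$ suffices for (i) and for $\epsilon=0$. For $\epsilon>0$, let $\hat p=p(e^{-\hat C/\epsilon})$, with the exponential taken entrywise, and define the first-order correction
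\begin{equation}\label{eq:onestep}
T_\epsilon=\Ww_\epsilon^{\hat C}-\sigma\Av_{ij}\hat p_{ij}\big(e^{\hat C_{ij}/\sigma}\hat K_{ij}-1\big).
\end{equation}
The rate in (ii) is attained by $\hat\Ww_L+T_\epsilon-T_\sigma$. We do not claim that \eqref{eq:pilot} can be solved efficiently.

\section{Conclusion and outlooks}

We have determined when OT distances between groups of nodes can be estimated from a random graph with a non-local Gaussian kernel, and the optimal error above logarithmic degree. The bandwidth of the kernel is the only regularization at which the distance can be estimated without growing degrees, and at that value no structure on the cost is needed.

Several questions remain. Our constants are doubly exponential in $B/\sigma$, through the map $\psi$, so a practical method would need a better approximation scheme. The two constants in the exponent of Thm.~\ref{thm:rates}(ii) do not match. In fixed dimension, we have not determined the rates between the consistency threshold and logarithmic degree. Finally, local kernels are not bounded below, and Lemma~\ref{lem:holo} does not cover them.

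{\small
\begin{thebibliography}{99}
\bibitem{Abbe} E.~Abbe, S.~Li and A.~Sly. Learning sparse graphons and the generalized Kesten--Stigum threshold. arXiv:2006.07695.
\bibitem{Alon} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{J. ACM}, 1995.
\bibitem{Araya} E.~Araya and Y.~De Castro. Latent distance estimation for random geometric graphs. \emph{NeurIPS}, 2019.
\bibitem{Barvinok} A.~Barvinok. Approximating permanents and hafnians. \emph{Discrete Analysis}, 2017.
\bibitem{Carlier} G.~Carlier and M.~Laborde. A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.}, 2020.
\bibitem{Cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem{Duan} D.~Duan, H.~Lyu and W.~Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges. arXiv:2604.23461.
\bibitem{Feydy} J.~Feydy, T.~S\'ejourn\'e, F.-X.~Vialard, S.~Amari, A.~Trouv\'e and G.~Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}, 2019.
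\bibitem{Grebik} J.~Greb\'ik and I.~Rocha. Fractional isomorphism of graphons. arXiv:1909.04122.
\bibitem{Guedon} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{Hoff} P.~Hoff, A.~Raftery and M.~Handcock. Latent space approaches to social network analysis. \emph{J. Amer. Statist. Assoc.}, 2002.
\bibitem{Huang} H.~Huang, P.~Jiradilok and E.~Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.
\bibitem{Jiao} J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory}, 2015.
\bibitem{Keriven} N.~Keriven. Entropic optimal transport in random graphs. arXiv:2201.03949.
\bibitem{Kong} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.}, 2017.
\bibitem{Landa} B.~Landa. Scaling positive random matrices: concentration and asymptotic convergence. \emph{Electron. Commun. Probab.}, 2022.
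\bibitem{Lei} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 2015.
\bibitem{Lepski} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem{Li} M.~Li, J.~Yu, T.~Li and C.~Meng. Importance sparsification for Sinkhorn algorithm. \emph{J. Mach. Learn. Res.}, 2023.
\bibitem{Mena} G.~Mena and J.~Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. \emph{NeurIPS}, 2019.
\bibitem{Mossel} E.~Mossel, J.~Neeman and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{Peyre} G.~Peyr\'e and M.~Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.}, 2019.
\bibitem{Rigollet} P.~Rigollet and A.~Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472.
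\bibitem{Wu} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 2016.
\end{thebibliography}
}

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{lem:holo}}\label{app:holo}

\emph{Real matrices.} Suppose that $K,K'$ have entries in $[\delta,1]$. From \eqref{eq:sinkhorn} we get in turn $u_i\in[1,1/\delta]$, $v_j\in[\delta,1/\delta]$ and $p_{ij}\in[\delta^2,\delta^{-2}]$.

Let $J(K,K')(a,b)=(f,g)$ with $\norm{f}_\infty,\norm{g}_\infty\leq1$. Averaging the two components and subtracting gives $\abs{\Av_jv_jb_j}\leq2$. Write $\osc(a)=\max_{i,i'}\abs{a_i-a_{i'}}$. For each $i$, the weights $\beta_j(p_{ij}(K)-\delta^2)$ are nonnegative with total mass $1-\delta^2$, and the same holds for the columns of $p(K')$. Therefore
\[
\osc(a)\leq2+(1-\delta^2)\osc(b),\qquad\osc(b)\leq2+(1-\delta^2)\osc(a),
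\]
and both oscillations are at most $2\delta^{-2}$. As $(\beta_jv_j)$ is a probability vector, $\norm{b}_\infty\leq2+2\delta^{-2}$, and then $\norm{a}_\infty\leq1+\norm{b}_\infty$. So $J(K,K')$ is invertible, and its inverse has norm at most $5\delta^{-2}$ on $\ell^\infty$.

\emph{Extension.} Fix $K^\circ$ with entries in $[\delta,1]$ and scalings $u^\circ,v^\circ$. With $u_i=u_i^\circ(1+a_i)$ and $v_j=v_j^\circ(1+b_j)$, define
\[
\Phi(a,b,K)=\big(\Av_ju_iK_{ij}v_j-1,\ \ \Av_iu_iK_{ij}v_j+\Av_{j'}v_{j'}-2\big).
\]
Averaging both components shows that $\Phi=0$ is equivalent to \eqref{eq:sinkhorn}. The polynomial map $\Phi$ vanishes at $(0,0,K^\circ)$, where its differential in $(a,b)$ is $J(K^\circ,K^\circ)$. On the unit $\ell^\infty$ ball around this point, its first two derivatives are bounded in terms of $\delta$.

Hence, for a small $\eta<\delta$ depending only on $\delta$ and for $\norm{K-K^\circ}_\infty<\eta$, the map $(a,b)\mapsto(a,b)-J(K^\circ,K^\circ)^{-1}\Phi(a,b,K)$ is a $\frac12$-contraction of a small ball around $0$. Its fixed point is holomorphic in $K$ and has norm $O(\norm{K-K^\circ}_\infty)$. For real $K$ it is real, so it gives the unique positive solution of \eqref{eq:sinkhorn}. If two such neighborhoods meet, their intersection is convex and invariant under conjugation, so it contains an open set of real matrices. The two extensions then agree on it. This defines $u,v$ on $\Omega$, with the stated bounds.

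\emph{The inverse.} For $K,K'\in\Omega$, the operator $J=J(K,K')$ is within $O(\eta)$, in operator norm on $\ell^\infty$, of one covered by the first step. After decreasing $\eta$, its inverse has norm at most $10\delta^{-2}$. Write $J=\Id+T$, where $T$ is an integral operator with bounded kernel. Then $G=-J^{-1}T$. Each column of its kernel is the image under $-J^{-1}$ of a column of the kernel of $T$, so it is bounded and holomorphic. \qed

\subsection{Proof of Lemma \ref{lem:forest}}\label{app:forest}

After averaging $h$ over isolated vertices, we may assume there are none. The forest then has $f\leq k$ components and $k+f$ vertices. Fix shifts $r,r'$. The product $T^{(r)}\overline{T^{(r')}}$ is an average over labelings $\phi$ of two disjoint copies of the forest, which have $2k+2f\leq4k$ vertices in total.

\emph{One labeling.} Variables attached to different unordered pairs of nodes are independent. Suppose that a pair receives $m$ factors $X^s_{ij}-K_{ij}$. If $m=1$, the expectation is zero. In general, a given variable $X^s_{ij}$ occurs at most once in each copy, because colors are distinct within a copy. Let $m_2$ be the number of variables that occur twice. Products of different variables on this pair vanish, and $\EE(X^s_{ij})^2\leq2L/\rho$. Expanding the product, its expectation is at most
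\[
1+m+2m_2L/\rho\leq2^m(1+2L/\rho)^{m_2}
\]
in absolute value.

Let $\mathcal D$ be the event that no unordered pair is the image of exactly one edge. Let $\mathcal M$ be the partial matching formed by the pairs of edges $(e,e')$, one in each copy, with the same shifted color. We obtain
\begin{equation}\label{eq:pairs}
\big|\EE\,T^{(r)}\overline{T^{(r')}}\big|\leq4^k\sum_{\mathcal T\subset\mathcal M}(2L/\rho)^{\abs{\mathcal T}}\ \PP_\phi\big(\mathcal D,\ \phi(e)=\phi(e')\text{ for all }(e,e')\in\mathcal T\big),
\end{equation}
where $\phi(e)$ is an ordered pair. There are at most $2^k$ terms.

\emph{Counting coincidences.} Call $2k+2f-\abs{\mathrm{image}(\phi)}$ the \emph{defect} of $\phi$. In any graph, loops allowed, the number of vertices is at most the number of edges plus the number of components. On $\mathcal D$, the image graph has at most $k$ edges and at most $2f$ components, so the defect is at least $k$. If the images of the two copies share an edge, there are at most $2f-1$ components and the defect is at least $k+1$. This is the case when $\mathcal T\neq\emptyset$, and also when $k=1$.

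If labels are revealed one at a time, each repeats an earlier value with conditional probability at most $4k\kappa/N$. So the probability of at least $y$ repeats is at most $2^{4k}(4k\kappa/N)^y$. Put $x=L/d$, and note that $k/N\leq x$. The term $\mathcal T=\emptyset$ in \eqref{eq:pairs} is at most
\[
M^k(k/N)^{\max(k,2)}\leq k^2M^kN^{-2}x^{(k-2)_+}.
\]

Now let $t=\abs{\mathcal T}\geq1$. Gluing $e$ to $e'$ for each $(e,e')\in\mathcal T$ leaves at most $2k-t$ edges and $2f-1$ components. It therefore reduces the number of vertices by some $q\geq t+1$. Reveal first one label in each glued class. At least $(k+1-q)_+\leq k-t$ of these must be repeats. Each of the other $q$ labels must take a prescribed value, which has probability at most $\kappa/N$. The probability in \eqref{eq:pairs} is thus at most $M^kk^{k-t}N^{-k-1}$, and the whole term is at most
\[
M^kN^{-1}x^t(k/N)^{k-t}.
\]
For $t<k$, this is at most $kM^kN^{-2}x^{k-1}$. For $t=k$, it equals $LM^k(Nd)^{-1}x^{k-1}$. But $t=k$ requires the two shifted sets of colors to coincide, which for a given $r$ happens for at most $k$ of the $L$ values of $r'$. Averaging over $r,r'$ removes the factor $L$. Since $N^{-2}\leq(Nd)^{-1}$, the lemma follows. \qed

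\subsection{Proof of the lower bounds in Theorem \ref{thm:rates}}\label{app:rates}

In all lower bounds, $\alpha$ and $\beta$ are uniform on two disjoint groups of $n=N/2$ nodes, with latent positions $x_i$ and $y_j$. If all $y_j=0$, then $\Ww_\epsilon^C=n^{-1}\sum_i\norm{x_i}^2$ for every $\epsilon\geq0$. We use Le Cam's method in the following form.

\begin{lemma}\label{lem:lecam}
Suppose that two priors on $\Cc'$ induce laws of the graph at total variation distance at most $1-\tau$. Let $\abs{w_1-w_0}=g$, and suppose that under prior $h\in\{0,1\}$ we have $\abs{\Ww_\epsilon^C-w_h}\leq g/4$ with probability at least $1-\tau/4$. Then $\Rr_\epsilon(\Cc')\geq\tau g/16$.
\end{lemma}

\begin{proof}
For any estimator $T$, we have $\sum_h\PP_h(\abs{T-w_h}\geq g/2)\geq\tau$. So under one of the priors, $\abs{T-\Ww_\epsilon^C}\geq g/4$ with probability at least $\tau/4$.
\end{proof}

\emph{Part (i).} On the line, put all $y_j$ at $0$, and all $x_i$ at $\sqrt{B/2}$ or all at $\sqrt{B/2+g}$. The KL divergence between the two laws is $O(Ndg^2)$. Taking $g=c\min(1,(Nd)^{-1/2})$ and using Pinsker's inequality gives, for all $\epsilon\geq0$,
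\begin{equation}\label{eq:parametric}
\Rr_\epsilon(\Cc_1)\gtrsim\min\big(1,(Nd)^{-1/2}\big)\geq1/N.
\end{equation}

\emph{Part (ii).} If $d>\log N$, then $\Lambda\geq\frac12\log N$ and \eqref{eq:parametric} suffices. Assume $d\leq\log N$. Put all $y_j$ at $0$ and the $x_i$ on orthogonal axes, with $\theta_i=e^{-\norm{x_i}^2/\sigma}\in[\sqrt\delta,1]$. Set $\theta_l=1$ on the second group. Then $C\in\Cc_N$, we have $K_{il}=\theta_i\theta_l$ for all $i\neq l$, and $\Ww^C_\sigma=-\sigma n^{-1}\sum_{i\leq n}\log\theta_i$.

Let $m=\lceil16e\Lambda\rceil$ and $h=(1-\sqrt\delta)/m$. Let $\mu_0$ and $\mu_1$ put mass $2^{1-m}\binom mk$ at $\sqrt\delta+kh$, for the even and the odd $k\in\{0,\ldots,m\}$ respectively. Their difference is a finite difference of order $m$, so their moments of order less than $m$ agree. The mean value theorem for finite differences gives
\[
g:=\sigma\Big|\int\log\theta\;d(\mu_1-\mu_0)\Big|\geq\sigma2^{1-m}h^m(m-1)!\gtrsim e^{-M\Lambda}.
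\]
The two priors draw $\theta_1,\ldots,\theta_n$ independently from $\mu_0$ or from $\mu_1$.

We change the law of one $\theta_i$ at a time, conditionally on the others. Only the edges at $i$ are affected. Their likelihood ratio against $\theta_i=1$ is
\[
\prod_{l\neq i}\big(1+(\theta_i-1)Y_l\big)=\sum_k(\theta_i-1)^ke_k(Y),\qquad Y_l=\frac{A_{il}-\rho\theta_l}{1-\rho\theta_l},
\]
where $e_k$ is the elementary symmetric polynomial. Under $\theta_i=1$, the $Y_l$ are independent and centered, with variance at most $2\rho$. So the $e_k(Y)$ are orthogonal, and $\EE e_k(Y)^2\leq(2d)^k/k!$. The terms with $k<m$ cancel between the two mixtures.

Put $y=(\log N)/d\geq1$. Then $\Lambda/d=y/\log(e+y)\geq\sqrt{e+y}/4$, so $2ed/m\leq\frac12(e+y)^{-1/2}$. Summing over the $n$ changes, the total variation distance between the two laws of the graph is at most
\[
\frac n2\Big(\sum_{k\geq m}\frac{(2d)^k}{k!}\Big)^{1/2}\leq n\Big(\frac{2ed}m\Big)^{m/2}\leq n(e+y)^{-m/4}\leq N^{1-4e}\leq\frac12.
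\]
Under each prior, $\Ww_\sigma^C$ has standard deviation at most $B/\sqrt n$. If $g\geq12B/\sqrt n$, Chebyshev's inequality and Lemma~\ref{lem:lecam} give a risk $\gtrsim g$. Otherwise \eqref{eq:parametric} gives a risk $\gtrsim1/N\gtrsim g^2$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

Suppose that $d\leq N^{-\gamma}$ along a subsequence. We show that $\Rr_\sigma(\Cc_1)$ stays bounded away from zero along it. Constants may depend on $\gamma$. Choose an integer $\ell\geq1/\gamma$. A smaller $\rho$ can be simulated by deleting edges at random, so we may assume $d=N^{-1/(\ell+1/2)}$. Put all $y_j$ at $0$, and draw the $x_i$ independently from a positive continuous density $f$ on $[0,\sqrt B]$. Then $\Ww_\sigma^C\to\int x^2f$ in probability.

\emph{Two densities with the same tree densities.} Consider the finitely many isomorphism types of trees $F$ with $1$ to $\ell$ edges, in which each vertex is marked by one of the two groups. Let $t_F(f)$ be the expected product of the kernel over the edges of $F$, when vertices get independent positions according to their marks. The derivative of $t_F$ in a direction $h$ is $\int g_{F,f}\,h$. Here $g_{F,f}(x)$ is the sum, over vertices of the first group, of the same expectation with that vertex placed at $x$.

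Each $g_{F,f}$ is entire and bounded on $\RR$. Hence $x^2$ is not a linear combination of $1$ and the $g_{F,f}$ on $[0,\sqrt B]$. Choose $f$ to maximize the rank $r$ of the linear map $h\mapsto(\int g_{F,f}\,h)_F$ on continuous functions with $\int h=0$. Choose $h_1,\ldots,h_r$ with independent images, and $h_0$ in the kernel with $\int x^2h_0\neq0$. On $f+\mathrm{span}(h_0,\ldots,h_r)$, the map $(t_F)_F$ has constant rank $r$ near $f$. Its level set through $f$ is therefore locally a curve tangent to $h_0$. This gives densities $f_0,f_1$ with
\[
t_F(f_0)=t_F(f_1)\ \text{ for all }F,\qquad\int x^2f_0\neq\int x^2f_1.
\]

\emph{Component counts.} Draw one graph under each density, independently and with $2\rho$ in place of $\rho$. Let $s_F$ be the number of copies of $F$ as a marked subgraph, and let $k$ be its number of edges. The mean $\EE s_F\asymp Nd^k$ is the same in both graphs, and it tends to infinity. Vertex-disjoint copies are independent, and the union of two intersecting copies is connected with at least $k+1$ vertices. Hence $\operatorname{Var}s_F\lesssim Nd^k$.

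Since $d\to0$ and $Nd^{\ell+1}\to0$, a first moment bound shows that, with probability tending to one, each graph is a forest whose components have at most $\ell$ edges. On this event, the number $n_F$ of components of type $F$ equals $s_F$ plus a fixed linear combination of the $s_{F'}$ with more edges, by inversion of a triangular system. By Chebyshev's inequality, there are deterministic $m_F\asymp Nd^k$ such that, with probability at least $1/4$, both graphs are such forests and satisfy
\[
\abs{n_F-m_F}\leq M\sqrt{m_F}\quad\text{for all }F.
\]

\emph{Coupling.} Now delete each edge with probability $1/2$, which restores the parameter $\rho$. Condition on two graphs as above. In each, the numbers of components of type $F$ that keep at least one edge are independent $\mathrm{Binomial}(n_F,1-2^{-k})$ variables. By the de Moivre--Laplace local limit theorem, we can couple them so that they agree between the two graphs, for all $F$, with probability at least $c>0$. When they agree, use the same deletions inside these components. All other nodes are isolated, so the two resulting marked graphs are isomorphic.

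Both laws are invariant under permutations within each group. Their total variation distance thus equals that of the isomorphism types, which is at most $1-c/4$. Lemma~\ref{lem:lecam} applies for large $N$. \qed

\subsection{Proof of Theorem \ref{thm:other}}\label{app:other}

\emph{Lower bounds.} Split each group into pairs, and give the two nodes of each pair opposite signs $s_i=\pm1$, uniformly and independently across pairs. Let $\tau=c\min(1,d^{-1/2})$ with $c$ small, and set $r^2=\tau/2$ and $h^2=\sigma\log\cosh(\tau/\sigma)$. In the plane, put $x_i=(rs_i,0)$. The first prior has $y_j=(0,rs_j)$ and the second has $y_j=(rs_j,h)$.

Within a group, the cost is $\tau(1-s_is_j)$. Across groups, it is $\tau$ under the first prior and $h^2+\tau(1-s_is_j)$ under the second. The signs are balanced, so the Sinkhorn scalings are constant. The two values of $\Ww_\epsilon^C$ are therefore $\tau$ and $h^2+\tau-\epsilon\log\cosh(\tau/\epsilon)$, where the latter is read as $h^2$ for $\epsilon=0$. The function $g(x)=x^{-1}\log\cosh x$ increases to $1$, and $g'\gtrsim1$ on $(0,1]$. The gap between the two values is thus
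\begin{equation}\label{eq:gap}
\tau\,\abs{g(\tau/\sigma)-g(\tau/\epsilon)}\gtrsim\min\big(\tau,\ \tau^2\abs{1/\epsilon-1/\sigma}\big).
\end{equation}

Let $m_{ij}=e^{-\tau/\sigma}\cosh(\tau/\sigma)$ within groups and $m_{ij}=e^{-\tau/\sigma}$ across groups, and let $t=\tanh(\tau/\sigma)$. Under both priors, $K_{ij}=m_{ij}(1+t_{ij}s_is_j)$, where $t_{ij}\in\{0,t\}$ is constant on each of the three blocks. Compare either law with the graph that has independent edges of probabilities $\rho m_{ij}$. With $s'$ an independent copy of $s$,
\[
1+\chi^2=\EE\prod_{i<j}\Big(1+\frac{\rho m_{ij}t_{ij}^2}{1-\rho m_{ij}}\,s_is_i's_js_j'\Big)\leq\EE\,e^{2\rho t^2(O_1^2+O_2^2)}\leq\frac1{1-4dt^2}.
\]
Here $O_1,O_2$ are the sums of $s_is_i'$ over the two groups. The last inequality holds because they are independent and each is twice a sum of $N/4$ independent signs, hence sub-Gaussian with variance proxy $N$. For small $c$ we get $\chi^2\leq1/4$. Each law is then within $1/4$ of the reference in total variation, and Lemma~\ref{lem:lecam} shows that $\Rr_\epsilon(\Cc_2)$ is at least a constant times \eqref{eq:gap}. Together with \eqref{eq:parametric}, this gives all the lower bounds.

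\emph{The pilot estimator.} Let $\zeta=\hat K-K$ and $\Delta=\hat C-C$. Comparing the objective \eqref{eq:pilot} at $\hat C$ and at $C$ gives
\[
\norm{\Delta}_F^2\lesssim\sum_{i,j}K_{ij}\big(e^{-\Delta_{ij}/\sigma}-1+\Delta_{ij}/\sigma\big)\leq\abs{\ps{\zeta}{\Delta}}/\sigma.
\]
After translating one latent position to the origin, every matrix in $\Cc_D$ is a sum of $D+2$ matrices $xy^\top$ with $\norm{x}_\infty,\norm{y}_\infty\lesssim1$. In particular $\Delta$ has bounded rank, and
\begin{equation}\label{eq:pilotbound}
\norm{\Delta}_F^2\lesssim\max_{x,y\in\{\pm1\}^N}x^\top\zeta y,\qquad\norm{\Delta}_F\lesssim\norm{\zeta}.
\end{equation}
Every coupling has row and column sums at most $\kappa/N$, so $\norm{P}\leq\kappa/N$. For all $\epsilon\geq0$, it follows that
\[
\abs{\Ww_\epsilon^{\hat C}-\Ww_\epsilon^C}\leq\sup_{P\in\Pi(\alpha,\beta)}\abs{\ps P\Delta}\lesssim\norm{\Delta}_F/N.
\]
For $d\geq1$, Bernstein's inequality and a union bound show that the maximum in \eqref{eq:pilotbound} has mean $O(N^2/\sqrt d)$. This proves consistency when $d\to\infty$, and completes (i).

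For $d\geq\log N$, we use \cite[Thm.~5.2]{Lei}: a graph with independent edges of probabilities at most $d/N$ satisfies $\norm{A-\EE A}\leq M\sqrt d$ with probability at least $1-N^{-4}$. Since $\norm{\zeta}\leq N^2$ always, we get $\EE\norm{\zeta}^2\lesssim N^2/d$. This gives $\Rr_0(\Cc_D)\lesssim d^{-1/2}$.

\emph{The correction.} For $t\in[0,1]$, let $C^t=C+t\Delta$, $p^t=p(e^{-C^t/\epsilon})$ and $q^t_{ij}=p^t_{ij}e^{C^t_{ij}/\sigma}$. The optimal plan is the gradient of the value, so the error of \eqref{eq:onestep} is
\begin{align*}
\mathcal E(\epsilon):=T_\epsilon-\Ww_\epsilon^C={}&\int_0^1\Av_{ij}(p^t_{ij}-p^1_{ij})\Delta_{ij}\,dt-\sigma\Av_{ij}p^1_{ij}\big(e^{\Delta_{ij}/\sigma}-1-\Delta_{ij}/\sigma\big)\\
&-\sigma\Av_{ij}(q^1_{ij}-q^0_{ij})\zeta_{ij}-\sigma\Av_{ij}q^0_{ij}\zeta_{ij}.
\end{align*}
Apply Lemma~\ref{lem:holo} with $\delta=e^{-B/\epsilon_0}$. It shows that the right side is holomorphic in $\epsilon$ on a fixed complex neighborhood of $[\epsilon_0,\epsilon_1]$. We bound its four terms on that neighborhood.

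Let $u,v$ be the scalings of $e^{-C^t/\epsilon}$, and put $a_i=\partial_tu_i/u_i$ and $b_j=\partial_tv_j/v_j$. Then $\partial_tp^t_{ij}=p^t_{ij}(a_i+b_j-\Delta_{ij}/\epsilon)$. Differentiating \eqref{eq:sinkhorn} gives
\[
J(a,b)=\epsilon^{-1}\big(\Av_jp^t_{ij}\Delta_{ij},\ \Av_ip^t_{ij}\Delta_{ij}\big),
\]
where both matrix arguments of $J$ equal $e^{-C^t/\epsilon}$. The inverse $\Id+G$ is bounded on $L^2(\alpha\oplus\beta)$. Therefore
\[
\Av_i\abs{a_i}^2+\Av_j\abs{b_j}^2+\Av_{ij}\abs{\partial_tp^t_{ij}}^2\lesssim\norm{\Delta}_F^2/N^2,
\]
and the first two terms of $\mathcal E(\epsilon)$ are $O(\norm{\Delta}_F^2/N^2)$.

For the third term, put $\theta=1/\sigma-1/\epsilon$ and write
\[
\alpha_i\beta_j\,\partial_tq^t_{ij}=u_iv_je^{\theta C^t_{ij}}Y_{ij},\qquad Y_{ij}=\alpha_i\beta_j(a_i+b_j+\theta\Delta_{ij}).
\]
The matrix $Y$ has bounded rank and $\norm{Y}_F\lesssim\norm{\Delta}_F/N^2$, so its nuclear norm obeys the same bound. Entrywise multiplication by $xy^\top$ increases the nuclear norm by a factor at most $\norm{x}_\infty\norm{y}_\infty$. Entrywise multiplication by $u_iv_j$ or by $C^t_{ij}$ is thus bounded in nuclear norm, and so is multiplication by $e^{\theta C^t_{ij}}$, by its power series. The third term is therefore $O(\norm{\zeta}\norm{\Delta}_F/N^2)$.

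In the fourth term, $q^0$ is deterministic and bounded. This term is centered with variance $O(1/(Nd))$, and $1/(Nd)\leq1/d^2$. With \eqref{eq:pilotbound}, we conclude that
\[
\EE\abs{\mathcal E(\epsilon)}\lesssim\EE\norm{\zeta}^2/N^2+1/d\lesssim1/d
\]
on the whole neighborhood. Cauchy's formula and Fubini's theorem give $\EE\abs{\mathcal E'(\epsilon)}\lesssim1/d$ on $[\epsilon_0,\epsilon_1]$, and hence $\EE\abs{\mathcal E(\epsilon)-\mathcal E(\sigma)}\lesssim\abs{\epsilon-\sigma}/d$. Finally,
\[
\hat\Ww_L+T_\epsilon-T_\sigma-\Ww_\epsilon^C=(\hat\Ww_L-\Ww_\sigma^C)+\mathcal E(\epsilon)-\mathcal E(\sigma),
\]
and the first term on the right has mean absolute value $O((Nd)^{-1/2})$ for the choice of $L$ in Thm.~\ref{thm:rates}(i). \qed

\end{document}
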